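# THE SECOND-ORDER COST OF NOT KNOWING THE DATE OF A SMALL BREAK IN ROBUST REGRESSION

Claude

*Autonomous unpublished manuscript*

In a regression with one structural break, M-estimators of the coefficients have the same limit law whether the date is known or estimated. This paper determines how much of that equivalence can be kept at second order. We assume i.i.d. regressors and errors, $p$ regressors with finite moments, a smooth convex loss $\rho$, and a standardized shift size $\|\lambda\|\to0$ with $n\|\lambda\|^2\to\infty$. The quadratic risk for one regime is compared with that of the known-date M-estimator and expressed in lost observations. When the error density is proportional to $e^{-\rho}$, the usual estimator loses $(6+1/p)/\|\lambda\|^2$ observations, on average over nearby coefficients. The least possible loss is $(2+4/p)/\|\lambda\|^2$ for estimators with negligible bias. The local minimax loss over all estimators is $(6-p)/\|\lambda\|^2$. Both bounds are attained, uniformly over classes of error laws that include symmetric gross-error neighborhoods when the score is bounded and odd. The corresponding constants for the size of the jump are also found.

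## 1. INTRODUCTION

Inference in models with a structural break relies on the fact that the date is estimated faster than the coefficients. Estimating it then leaves the limit law of the coefficient estimators unchanged. Bai (1995, 1997) proved this for least absolute deviations and least squares. Fiteni (2002, Theorem 3 and Corollary 1) proved it for convex M-estimators with a bounded score.

For the date itself, the room for improvement is known. With a shrinking shift, maximum likelihood has normalized mean squared error 26, whereas the optimum is $16\zeta(3)$; see Golubev (1979), Ibragimov and Has'minskii (1981), and Rubin and Song (1995). Ritov (1990) obtains efficiency with unknown distributions, and Casini and Perron (2018) study quasi-Bayes dating in regression.

Less is known about the coefficients. Hansen (2009), Elliott and Müller (2014), and Boot and Pick (2020) show that uncertainty about the date matters for shifts of order $n^{-1/2}$. Pesaran, Pick, and Pranovich (2013) propose forecast weights that allow for an uncertain date, and Lee, Parsaeian, and Ullah (2022) use Stein-type shrinkage between regimes. Ninomiya (2015) computes the effect of estimating the date on the maximized likelihood. To our knowledge, no sharp bound on the risk added by an unknown date is available when the date can be estimated consistently.

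We obtain such a bound for Fiteni's model with i.i.d. data, a smooth loss and a shrinking shift, and we construct an estimator that attains it. The added risk is of order $(n\|\lambda\|)^{-2}$, so it dominates the usual second-order terms, which are of order $n^{-2}$. For a shift in level and a correctly specified loss, the answer consists of three integers. In units of $\|\lambda\|^{-2}$ observations, the M-estimator loses 7 on local average, the best nearly unbiased estimator loses 6, and the local minimax estimator loses 5. With $p$ coefficients, the risk of the known-date M-estimator of one regime can be matched to this order, in the minimax sense, if and only if $p\ge6$.

The proofs combine three existing ideas. The first is second-order minimax theory (Levit, 1980; Bickel, 1981), with the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The second is the missing information principle (Louis, 1982). The third is the calculation of posterior moments by differentiating an expected logarithm, used for the date by Golubev (1979) and Novikov and Kordzakhia (2013).

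Section 2 gives the setting and the estimators, Section 3 states the results, and Section 4 tabulates the constants. Proofs are in the Appendix.

## 2. THE MODEL AND ASSUMPTIONS

We observe $(Y_t,X_t)\in\mathbb R\times\mathbb R^p$ for $t=1,\dots,n$, where
$$Y_t=X_t'\beta_1 I(t\le k)+X_t'\beta_2 I(t>k)+U_t,\qquad \lambda=\beta_1-\beta_2 .$$
Fix a compact convex set $\Theta\subset\mathbb R^p$ with an interior point $\beta_0$, and a trimming fraction $\kappa\in(0,1/2)$.

**B1. Design.** The pairs $(X_t,U_t)$ are i.i.d., and $X_t$ is independent of $U_t$. The law of $X_t$ is fixed, all its moments are finite, and $D=E[X_tX_t']$ is nonsingular.

**B2. Loss and errors.** The function $\rho$ is convex, $e^{-\rho}$ is integrable, and $\psi=\rho'$ has a bounded Lipschitz derivative. The error law $F$ belongs to a class $\mathcal F$. On this class $E\psi(U)=0$, both $E\psi'(U)$ and $E\psi^2(U)$ are bounded away from zero, and each moment of $\psi(U)$ is bounded. The class contains the law $F_\rho$ with density proportional to $e^{-\rho}$.

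**B3. Parameters.** We have $\beta_i=\beta_0+\delta h_i$, where $\delta=\delta_n\to0$ and $n\delta^2\to\infty$. The pair $\mathbf h=(h_1,h_2)$ lies in $\mathcal H=\{h_1\ne h_2\}$. The date lies in an integer interval $W_n$ such that $\delta^2|W_n|\to\infty$ and $\max_{k\in W_n}|k/n-\tau|\to0$, for some $\tau\in(\kappa,1-\kappa)$.

"Uniformly" will mean uniformly over $F\in\mathcal F$, $k\in W_n$ and $\mathbf h$ in any compact subset of $\mathcal H$.

**Remark 1.** B2 covers least squares and any fixed smoothed Huber score from Fiteni's Proposition 1. For the latter, normalize $\rho(0)=0$ and put $1-e_0=\sqrt{2\pi}/\int e^{-\rho}$. Then $\mathcal F$ may consist of all laws $(1-e_0)N(0,1)+e_0G$ with $G$ symmetric, so the errors need no moments. This class contains $F_\rho$ because $\rho(u)\le u^2/2$. We do not treat least absolute deviations, an estimated scale inside $\rho$, or dependent data.

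Let $N=\lceil\kappa n\rceil$ and $J=\{N,\dots,n-N\}$, and define
$$Q(b,j)=\sum_{t\le j}\rho(Y_t-X_t'b_1)+\sum_{t>j}\rho(Y_t-X_t'b_2).$$
For $j\in J$, let $\hat\beta_1(j)$ and $\hat\beta_2(j)$ minimize the two sums over $\Theta$. Let $\hat k$ minimize $Q(\hat\beta(j),j)$ over $J$.

The target is $\gamma=a_1\beta_1+a_2\beta_2$, for fixed scalars $(a_1,a_2)\ne0$. This includes either regime and the jump $\lambda$. Put $\hat\gamma(j)=a_1\hat\beta_1(j)+a_2\hat\beta_2(j)$. Fiteni's estimator is $\hat\gamma(\hat k)$, and its known-date version is $\hat\gamma(k)$.

Errors are measured in the norm
$$\|v\|_F^2=v'\mathcal I v,\qquad \mathcal I=\frac{\{E\psi'(U)\}^2}{E\psi^2(U)}\,D .$$
Thus $\|\lambda\|_F^2$ is the ratio that normalizes the date estimator in Fiteni's Theorem 3(ii). The *regret* of an estimator $\check\gamma$ is
$$R_n(\check\gamma)=n^2\|\lambda\|_F^2\left\{E\|\check\gamma-\gamma\|_F^2-E\|\hat\gamma(k)-\gamma\|_F^2\right\}.$$
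All its limits below have the form
$$\mathcal C(x,y)=x(c_1-c_2)^2+y\,c_1c_2,\qquad c_1=\frac{a_1}{\tau},\quad c_2=\frac{a_2}{1-\tau}.$$

Our estimator averages the partial estimators and then adjusts the jump. Take $\tilde\beta_1=\hat\beta_1(N)$, $\tilde\beta_2=\hat\beta_2(n-N)$ and $\tilde\lambda=\tilde\beta_1-\tilde\beta_2$. Let $\hat\mu$, $\hat\sigma^2$ and $\hat D$ be the averages over $t\le N$ of $\psi'(Y_t-X_t'\tilde\beta_1)$, $\psi^2(Y_t-X_t'\tilde\beta_1)$ and $X_tX_t'$. Put
$$\hat\alpha=\frac{\hat\mu}{\hat\sigma^2+1/n},\qquad \hat{\mathcal I}=\hat\alpha\hat\mu\hat D,\qquad q=\frac{\tilde\lambda}{\tilde\lambda'\hat{\mathcal I}\tilde\lambda+1/n}.$$
Let $w_j\propto\exp\{-\hat\alpha Q(\tilde\beta,j)\}$ be probabilities on $J$. For a constant $s$, define
$$\beta_1^*=\sum_jw_j\Big\{\hat\beta_1(j)-\frac{sq}{j}\Big\},\qquad \beta_2^*=\sum_jw_j\Big\{\hat\beta_2(j)+\frac{sq}{n-j}\Big\},$$
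and $\gamma_s^*=a_1\beta_1^*+a_2\beta_2^*$. This estimator does not use $F$, $\delta$, $\tau$ or $W_n$.

## 3. ASYMPTOTIC PROPERTIES

A *weight* is a probability density $\pi$ whose square root is continuously differentiable and has compact support in $\mathcal H$. We start with the usual estimator.

**THEOREM 1.** *Assume B1–B3.*

*(i) Uniformly,*
$$E\hat\gamma(\hat k)-\gamma=\frac32\,(c_1-c_2)\frac{\lambda}{n\|\lambda\|_F^2}+o\Big(\frac1{n\delta}\Big).$$

*(ii) If $F=F_\rho$, then for every weight $\pi$, uniformly in $k\in W_n$,*
$$\int R_n(\hat\gamma(\hat k))\,\pi\,d\mathbf h\to\mathcal C(6p+1,\,26).$$

The support of $\pi$ may be arbitrarily small, but we do not claim pointwise convergence in (ii). At $F_\rho$ the score $\psi$ is the optimal one discussed by Fiteni. The next theorem bounds what any estimator can achieve there, even one that uses $F_\rho$, the design law, $\beta_0$, $\delta$ and $W_n$. Write
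$$\bar R_n(\check\gamma,\pi)=\frac1{|W_n|}\sum_{k\in W_n}\int R_n(\check\gamma)\,\pi\,d\mathbf h .$$

**THEOREM 2.** *Assume B1–B3 and $F=F_\rho$.*

*(i) Suppose $n\delta(E\check\gamma-\gamma)\to0$ uniformly over $W_n$ and compact subsets of $\mathcal H$. Then, for every weight $\pi$,*
$$\liminf_n\bar R_n(\check\gamma,\pi)\ge\mathcal C\big(2p+4,\,16\zeta(3)\big).$$

*(ii) For every $\eta>0$ there is a weight $\pi$ such that every sequence of estimators satisfies*
$$\liminf_n\bar R_n(\check\gamma,\pi)\ge\mathcal C\big(p(6-p),\,16\zeta(3)\big)-\eta .$$

Both bounds are attained without averaging and without knowledge of the error law.

**THEOREM 3.** *Assume B1–B3. For each fixed $s$, uniformly,*
$$R_n(\gamma_s^*)\to\mathcal C\big(2p+4+s^2-2s(p-2),\,16\zeta(3)\big).$$
*Moreover, $n\delta(E\gamma_0^*-\gamma)\to0$ uniformly.*

**COROLLARY 1.** *Assume B1–B3, and let $\mathcal K$ range over the compact subsets of $\mathcal H$. Then*
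$$\sup_{\mathcal K}\ \liminf_n\ \inf_{\check\gamma}\ \sup_{F\in\mathcal F,\ \mathbf h\in\mathcal K,\ k\in W_n}R_n(\check\gamma)=\mathcal C\big(p(6-p),\,16\zeta(3)\big).$$
*The estimator $\gamma^*_{p-2}$ attains this value. The estimator $\hat\gamma(\hat k)$ does not, for any $p$ or $(a_1,a_2)$.*

**Remark 2.** For a single regime, $c_1c_2=0$, so the minimax regret has the sign of $6-p$. Its origin is the identity
$$p(6-p)=(2p+4)-(p-2)^2 .$$
The first term is the information lost because the date is unobserved. The second comes from the sharp constant in Hardy's inequality, and for $p\ge3$ it is the James–Stein gain. The benchmark $\hat\gamma(k)$ does not exploit this gain, which is why the regret can be negative.

**Remark 3.** When $c_1=c_2$, only the classical constants 26 and $16\zeta(3)$ remain. None of the results concerns fixed shifts or shifts of order $n^{-1/2}$.

## 4. NUMERICAL COMPARISON

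For $\gamma=\beta_1$, the leading term of the known-date risk is $p/k$. Removing $d=o(k)$ observations raises this term by about $pd/k^2$. Following Hodges and Lehmann (1970), we therefore count a regret $xc_1^2$ as a loss of $x/(p\|\lambda\|_F^2)$ observations. The same count applies to $\beta_2$. Table 1 evaluates the limits in Theorems 1(ii) and 3; no simulation is involved.

**TABLE 1.** Limiting constants at $F_\rho$

| Quantity | Estimator | $p=1$ | $p=2$ | $p=3$ | $p=6$ |
|---|---|---|---|---|---|
| Observations lost for one regime, times $\lVert\lambda\rVert_F^2$ | $\hat\gamma(\hat k)$ | 7 | 6.50 | 6.33 | 6.17 |
| | $\gamma_0^*$ | 6 | 4 | 3.33 | 2.67 |
| | $\gamma_{p-2}^*$ | 5 | 4 | 3 | 0 |
| Regret for the jump, $\tau=1/2$ | $\hat\gamma(\hat k)$ | 8 | 104 | 200 | 488 |
| | $\gamma_0^*$ | 19.07 | 51.07 | 83.07 | 179.07 |
| | $\gamma_{p-2}^*$ | 3.07 | 51.07 | 67.07 | −76.93 |

## REFERENCES

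Bai, J. (1995) Least absolute deviation estimation of a shift. *Econometric Theory* 11, 403–436.

Bai, J. (1997) Estimation of a change point in multiple regression models. *Review of Economics and Statistics* 79, 551–563.

Bickel, P.J. (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9, 1301–1309.

Boot, T. & A. Pick (2020) Does modeling a structural break improve forecast accuracy? *Journal of Econometrics* 215, 35–59.

Casini, A. & P. Perron (2018) Continuous record Laplace-based inference about the break date in structural change models. arXiv:1804.00232.

Dufresne, D. (1990) The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*, 39–79.

Elliott, G. & U.K. Müller (2014) Pre and post break parameter inference. *Journal of Econometrics* 180, 141–157.

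Fiteni, I. (2002) Robust estimation of structural break points. *Econometric Theory* 18, 349–386.

Gill, R.D. & B.Y. Levit (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Golubev, G.K. (1979) Computation of efficiency of maximum-likelihood estimate when observing a discontinuous signal in white noise. *Problems of Information Transmission* 15.

Hansen, B.E. (2009) Averaging estimators for regressions with a possible structural break. *Econometric Theory* 25, 1498–1514.

Hodges, J.L. & E.L. Lehmann (1970) Deficiency. *Annals of Mathematical Statistics* 41, 783–801.

Ibragimov, I.A. & R.Z. Has'minskii (1981) *Statistical Estimation: Asymptotic Theory*. Springer.

Lee, T.-H., S. Parsaeian & A. Ullah (2022) Optimal forecast under structural breaks. *Journal of Applied Econometrics* 37, 965–987.

Levit, B.Y. (1980) On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications* 25, 552–568.

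Louis, T.A. (1982) Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B* 44, 226–233.

Ninomiya, Y. (2015) Change-point model selection via AIC. *Annals of the Institute of Statistical Mathematics* 67, 943–961.

Novikov, A. & N. Kordzakhia (2013) Pitman estimators: An asymptotic variance revisited. *Theory of Probability and Its Applications* 57, 521–529.

Pesaran, M.H., A. Pick & M. Pranovich (2013) Optimal forecasts in the presence of structural breaks. *Journal of Econometrics* 177, 134–152.

Ritov, Y. (1990) Asymptotic efficient estimation of the change point with unknown distributions. *Annals of Statistics* 18, 1829–1839.

Rubin, H. & K.-S. Song (1995) Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Annals of Statistics* 23, 732–739.

## APPENDIX

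Lemmas 1–4 are stated and proved after the proofs of the main results.

**Normalization.** Replace $\rho$ by $\alpha\rho$, where $\alpha=E\psi'(U)/E\psi^2(U)$. Also replace $X_t$ by $\mathcal I^{-1/2}X_t$ and transform the coefficients accordingly. These changes and their inverses are bounded over $\mathcal F$, and $\alpha=1$ at $F_\rho$. The norm becomes Euclidean, and
$$E[\psi'(U)XX']=E[\psi^2(U)XX']=I_p .$$
The convex function $\Lambda(a)=E[\rho(U+X'a)-\rho(U)]$ then satisfies
$$\nabla\Lambda(0)=0,\qquad\nabla^2\Lambda(a)=I_p+O(\|a\|),\qquad\Lambda(a)\ge c\|a\|^2\ \text{ on bounded sets}.\tag{A.1}$$
To prove uniformity, we work along arbitrary sequences of parameters for which $h=h_1-h_2$ has a nonzero limit.

**Notation.** Put $\epsilon=(n\delta^2)^{-1/2}$ and $u_j=\delta^2(j-k)$. Then $\epsilon\to0$, $n^{-1/2}=\epsilon\delta=o(\epsilon)$ and $|u_j|\le\epsilon^{-2}$.

The symbol $\mathsf M$ denotes a nonnegative random variable, not depending on $j$, each of whose moments is uniformly bounded. We write $\mathsf M_j$ for $\mathsf M(1+|u_j|)^m$ with some fixed $m$. Like the positive constants $c$ and $C$, these may change at each appearance.

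Define
$$G_{1j}=\sum_{t\le j}\psi(Y_t-X_t'\beta_1)X_t,\qquad G_{2j}=\sum_{t>j}\psi(Y_t-X_t'\beta_2)X_t,$$
$$S_i=G_{ik},\qquad V_{ij}=\delta(G_{ij}-S_i),\qquad c_{1j}=\frac{na_1}j,\qquad c_{2j}=\frac{na_2}{n-j},$$
$$A_j=\delta(c_{1j}G_{1j}+c_{2j}G_{2j}),\qquad Z_j(x)=Q(\beta+\delta x,k)-Q(\beta+\delta x,j),$$
where $\beta=(\beta_1,\beta_2)$ and $x=(x_1,x_2)$. We have $EA_k=0$ and $\delta\|S_i\|\le\mathsf M/\epsilon$. Also
$$A_j-A_k=\sum_{i=1}^2\{c_{ij}V_{ij}+(c_{ij}-c_{ik})\delta S_i\},\qquad|c_{ij}-c_{ik}|\le C\epsilon^2|u_j|.\tag{A.2}$$

Let $B$ be a two-sided standard Brownian motion in $\mathbb R^p$, and let $u^\pm=\max(\pm u,0)$. The limit processes are
$$Z(u)=h'B(u)-\tfrac12\|h\|^2|u|,\qquad V_1(u)=B(u)-hu^+,\qquad V_2(u)=-B(u)+hu^-,$$
and $V=c_1V_1+c_2V_2$. Let $\hat u$ be the almost surely unique maximizer of $Z$. Write
$$\langle\xi\rangle=\frac{\int\xi e^Z\,du}{\int e^Z\,du},\qquad\operatorname{cov}(\xi,\chi)=\langle\xi'\chi\rangle-\langle\xi\rangle'\langle\chi\rangle,\qquad\operatorname{var}\xi=\operatorname{cov}(\xi,\xi).$$
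Finally, put $\partial_j=c_{1j}\nabla_{h_1}+c_{2j}\nabla_{h_2}$ and $\partial=c_1\nabla_{h_1}+c_2\nabla_{h_2}$. We will use $\operatorname{div}(h/\|h\|^2)=(p-2)/\|h\|^2$.

### Proof of Theorem 1

We first bound all moments of the dating error. Put
$$d^2=n\|b_1-\beta_1\|^2+n\|b_2-\beta_2\|^2+|u_j|.$$
By (A.1), the expectation of $Q(b,j)-Q(\beta,k)$ is at least $cd^2$ on $\Theta^2\times J$. Indeed, the first and last $N$ observations supply the first two terms. A small multiple of the contribution of the observations between $j$ and $k$ supplies the third. Here we use $\|b_1-\beta_2\|^2\ge\|\lambda\|^2/2-\|b_1-\beta_1\|^2$ and its analogue for $b_2$.

Let $\nu_j(a)=\sum_{t\le j}\{\psi(U_t+X_t'a)X_t-\nabla\Lambda(a)\}$. For $a$ in a fixed ball and $r\ge2$, the Doob and Marcinkiewicz–Zygmund inequalities give
$$E\max_j\big(\|\nu_j(a)\|+\|\nabla\nu_j(a)\|\big)^r\le C_rn^{r/2}.$$
Integrate over the ball and apply the Sobolev embedding with $r>p$. This gives $\max_j\sup_a\|\nu_j(a)\|\le\mathsf M\sqrt n$.

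Now write
$$Q(b,j)-Q(\beta,k)=\{Q(b,j)-Q(\beta,j)\}-Z_j(0).$$
Integrating the gradient shows that the expression in braces differs from its mean by at most $\mathsf Md$. By (A.9) below, $Z_j(0)$ differs from its mean by at most $\mathsf M(1+d^2)^{3/4}$. At the minimizer, therefore, $cd^2\le\mathsf M(1+d)^{3/2}$, so $d\le\mathsf M$.

Thus $|u_{\hat k}|\le\mathsf M$, and $\hat x=(\hat\beta(\hat k)-\beta)/\delta$ satisfies $\|\hat x\|\le\mathsf M\epsilon$. The date $\hat k$ maximizes $j\mapsto Z_j(\hat x)$. Lemma 1(i)–(ii) and the argmax theorem give $A_{\hat k}-A_k\Rightarrow V(\hat u)$. By Lemma 2,
$$\Xi=n\delta\{\hat\gamma(\hat k)-\gamma\}-A_k$$
has the same limit and satisfies $\|\Xi\|\le\mathsf M$. Lemma 3(i) now gives
$$E\Xi\to\tfrac32(c_1-c_2)\frac h{\|h\|^2},\qquad E\|\Xi\|^2\to\frac{\mathcal C(3p+7,26)}{\|h\|^2}.$$
The first limit is (i). For (ii), insert both limits in Lemma 4 and integrate the second term by parts. The result is
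$$\mathcal C(3p+7,26)+3(p-2)(c_1-c_2)^2=\mathcal C(6p+1,26).\qquad\blacksquare$$

### Proof of Theorem 2

We may assume that the weighted risks are finite. Put $\varphi=\|h\|\sqrt\pi$ and $\Xi=n\delta(\check\gamma-\gamma)-A_k$. Completing the square in Lemma 4 gives
$$\int R_n(\check\gamma)\pi=\int E\|\varphi\,\Xi-2\partial_k\varphi\|^2-4\int\|\partial_k\varphi\|^2+O(\delta).\tag{A.3}$$

Fix $\mathbf h$ with $\varphi(\mathbf h)>0$, and set $T_j=A_j+2\partial_j\varphi/\varphi$. For this fixed $\mathbf h$, both $T_j$ and $n\delta(\check\gamma-\gamma)$ are functions of the data that do not involve the true date. Moreover,
$$\varphi\,\Xi-2\partial_k\varphi=\varphi\{n\delta(\check\gamma-\gamma)-T_k\}.$$

Draw $k$ uniformly from $W_n$. Its posterior probabilities are proportional to $e^{-Q(\beta,j)}$, hence to $e^{Z_j(0)}$. The average of $E\|n\delta(\check\gamma-\gamma)-T_k\|^2$ is therefore at least the average expected posterior variance of $T_j$.

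This variance is unchanged if we subtract the value at the true date. By (A.2) and Lemma 1(i), $T_j-T_k$ is bounded by $\mathsf M_j$ and converges to $V$. Consider true dates at distance at least $|W_n|^{1/2}/\delta$ from the ends of $W_n$. They form a fraction of $W_n$ tending to one, and for them the range of $u_j$ expands to $\mathbb R$. By Lemmas 1(iii) and 3(ii), uniformly over these dates, the expected posterior variance tends to
$$E\operatorname{var}V=\mathcal C\big(2p+4,16\zeta(3)\big)/\|h\|^2 .$$
The other dates contribute nonnegative terms. Fatou's lemma in (A.3) yields
$$\liminf_n\bar R_n(\check\gamma,\pi)\ge\mathcal C\big(2p+4,16\zeta(3)\big)-4\int\|\partial\varphi\|^2.\tag{A.4}$$

For (i), the term containing $E\Xi$ in Lemma 4 tends to zero. The preceding argument with $T_j=A_j$ then gives (A.4) without its last term.

For (ii), take nonzero, nonnegative, smooth, compactly supported functions $\chi_1$ on $\mathbb R$ and $\chi_2$ on $\mathbb R^p$. Let
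$$\varphi\propto\varphi_1(h)\,\chi_2(h_2/L'),\qquad\varphi_1(h)=\|h\|^{1-p/2}\chi_1\big(L^{-1}\log\|h\|\big),$$
normalized so that $\int\varphi^2/\|h\|^2=1$. As $L'\to\infty$,
$$\int\|\partial\varphi\|^2\to(c_1-c_2)^2\frac{\int\|\nabla\varphi_1\|^2}{\int\varphi_1^2/\|h\|^2}=(c_1-c_2)^2\left\{\frac{(p-2)^2}4+\frac{\int(\chi_1')^2}{L^2\int\chi_1^2}\right\}.$$
The equality follows in polar coordinates, where the cross term integrates to zero. Choose $L$ and then $L'$ large in (A.4). ∎

### Proof of Theorem 3

Put $\Delta=n\delta\{\gamma_s^*-\hat\gamma(k)\}$ and $g(h)=-sh/\|h\|^2$. We call the first and last $N$ observations the *end blocks*, and the rest the *middle block*.

**Step 1: expansion of $\Delta$.** Let $r_0\le\|h\|/4$ be as in Lemma 1(iii). For $\|x\|\le r_0$, let $\langle\cdot\rangle_x$ denote averaging over $J$ with probabilities proportional to $e^{Z_j(x)}$. Define
$$\Gamma(x)=\langle c_{1k}V_{1j}+c_{2k}V_{2j}\rangle_x+(c_{1k}-c_{2k})\,g(h+x_1-x_2).$$
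The random function $\Gamma$ depends only on the middle block. By Lemma 1, it and its first two derivatives are bounded by $\mathsf M$.

Put $\tilde x=(\tilde\beta-\beta)/\delta$ and $\theta=\hat\alpha/\alpha$, so that $w_j\propto e^{\theta Z_j(\tilde x)}$. Lemma 2 and B2 give
$$\|\tilde x\|\le\mathsf M\epsilon,\qquad|\theta-1|+\|\hat{\mathcal I}-I_p\|\le\mathsf Mn^{-1/2}.$$
The denominator of $\hat\alpha$ causes no difficulty here. If $\hat\sigma^2$ is below half its population value, then $\sqrt n\le\mathsf M$, while always $\hat\alpha\le Cn$.

Let $\mathcal E$ be the event that $\|\tilde x\|\le r_0$, $|\theta-1|\le1/2$ and $\|\hat{\mathcal I}-I_p\|\le1/2$. It depends only on the end blocks, and $I(\mathcal E^c)\le\epsilon^m\mathsf M$ for each fixed $m$. With $x^*=\tilde xI(\mathcal E)$, we claim that
$$\Delta=\Gamma(x^*)+\sum_i\langle c_{ij}-c_{ik}\rangle_{x^*}\,\delta S_i+O\big(\mathsf M(n^{-1/2}+\epsilon^2)\big).\tag{A.5}$$

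To see this on $\mathcal E$, apply Lemma 2 and (A.2) inside the definition of $\gamma_s^*$. Then make three replacements.

- Replace $\theta$ by 1. The derivative in $\theta$ is a weighted covariance bounded by $\mathsf M$, so the error is $O(\mathsf Mn^{-1/2})$.
- With $\tilde h=h+\tilde x_1-\tilde x_2$, replace $\delta q=\tilde h/(\tilde h'\hat{\mathcal I}\tilde h+\epsilon^2)$ by $\tilde h/\|\tilde h\|^2$. The error is $O(\mathsf M(n^{-1/2}+\epsilon^2))$.
- Replace $c_{ij}$ by $c_{ik}$ in the terms containing $V_{ij}$ or $q$. The error is $O(\mathsf M\epsilon^2)$.

Off $\mathcal E$, every term in (A.5) is bounded by $\mathsf M$ times a fixed power of $1/\epsilon$. This follows from $|u_j|\le\epsilon^{-2}$ and $\|\delta q\|\le\|\tilde h\|\epsilon^{-2}$. The bound on $I(\mathcal E^c)$ completes the proof of (A.5).

By Lemma 1, $\|\Delta\|\le\mathsf M$ and $\Delta\Rightarrow\langle V\rangle+(c_1-c_2)g(h)$. Lemma 3(ii) gives $E\Delta\to(c_1-c_2)g(h)$. With Lemma 2, this proves the assertion about bias. It also gives
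$$\|h\|^2E\|\Delta\|^2\to\mathcal C\big(2p+4+s^2,16\zeta(3)\big).\tag{A.6}$$
By Lemma 2 again,
$$R_n(\gamma_s^*)=\|h\|^2\{E\|\Delta\|^2+2E\Delta'A_k\}+o(1).$$
It remains to prove that $E\Delta'A_k\to(c_1-c_2)^2\operatorname{div}g(h)$.

**Step 2: negligible terms.** Since $\|A_k\|\le\mathsf M/\epsilon$, the remainder in (A.5) contributes $o(1)$.

The array $\epsilon^{-2}(c_{ij}-c_{ik})$ is bounded by $C|u_j|$ and converges to a constant multiple of $u$. Also,
$$\epsilon^2\delta S_i'A_k=n^{-1}S_i'(c_{1k}S_1+c_{2k}S_2)$$
is bounded by $\mathsf M$ and is asymptotically independent of the local processes. The second term of (A.5) therefore contributes, in the limit, a multiple of $E\langle u\rangle$. This is zero by symmetry.

We are left with $E\Gamma(x^*)'A_k$. Split $A_k=A^{\rm e}+A^{\rm m}$ into the sums over the end blocks and the middle block.

**Step 3: the end blocks.** Let $S_i^{\rm e}$ be the part of $S_i$ in the corresponding end block. Lemma 2 and Taylor's formula give
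$$\Gamma(x^*)=\Gamma(0)+\sum_i\nabla_{x_i}\Gamma(0)\frac{S_i^{\rm e}}{N\delta}+o(\epsilon)\mathsf M .$$
The function $\Gamma$ is independent of the end blocks, $EA^{\rm e}=0$, and $E[S_i^{\rm e}(A^{\rm e})']=N\delta c_{ik}I_p$. Using $\nabla_{x_i}Z_j(0)=V_{ij}$, we obtain
$$E\Gamma(x^*)'A^{\rm e}=\sum_ic_{ik}E\operatorname{div}_{x_i}\Gamma(0)+o(1)\to E\operatorname{var}V+(c_1-c_2)^2\operatorname{div}g(h).\tag{A.7}$$

**Step 4: the middle block.** For $T\ge1$, define $\Gamma^T$ by restricting the average in $\Gamma$ to $|u_j|\le T$. Lemma 1(iii) gives $\|\Gamma(x^*)-\Gamma^T(x^*)\|\le\mathsf M/T$.

The part of $A^{\rm m}$ with $T<|u_t|\le2T$ is centered, is independent of $\Gamma^T(x^*)$, and has $L_2$ norm $O(T^{1/2})$. Its contribution to $E\Gamma(x^*)'A^{\rm m}$ is thus $O(T^{-1/2})$. Summing over $T,2T,4T,\dots$ gives the same bound for all indices with $|u_t|>T$, uniformly in $n$.

By Lemma 1, the contribution of $|u_t|\le T$ converges to $E[\langle V\rangle'\{c_2B(T)-c_1B(-T)\}]$. Put
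$$\omega_T(u)=c_2\min(u^+,T)-c_1\min(u^-,T).$$
Adding $y\omega_T$ to $B$ adds $(c_1-c_2)y\omega_T$ to $V$ and $h'y\,\omega_T$ to $Z$. Gaussian integration by parts therefore shows that this contribution equals
$$E\big[p(c_1-c_2)\langle\omega_T\rangle+\operatorname{cov}(V,h\omega_T)\big].$$
Letting $T\to\infty$, with $\omega=c_2u^+-c_1u^-$, we get
$$E\Gamma(x^*)'A^{\rm m}\to E\big[p(c_1-c_2)\langle\omega\rangle+\operatorname{cov}(V,h\omega)\big].\tag{A.8}$$

**Step 5: cancellation.** We have $V+h\omega=(c_1-c_2)(B-h|u|)=(c_1-c_2)\nabla_hZ$. By symmetry in $u$,
$$pE\langle\omega\rangle=pE\langle-c_1u^++c_2u^-\rangle=E\langle\operatorname{div}_hV\rangle .$$
Hence $E\operatorname{var}V$ plus the limit in (A.8) equals
$$(c_1-c_2)E\big[\langle\operatorname{div}_hV\rangle+\operatorname{cov}(V,\nabla_hZ)\big]=(c_1-c_2)\operatorname{div}_hE\langle V\rangle .$$
This vanishes, because $E\langle V\rangle=0$ for every $h\ne0$. Adding (A.7) and (A.8) now gives the required limit of $E\Delta'A_k$. Since $\|h\|^2\operatorname{div}g=-s(p-2)$, the theorem follows from (A.6). ∎

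### Proof of Corollary 1

A supremum is at least an average, so Theorem 2(ii) gives the lower bound. Theorem 3 with $s=p-2$ gives the upper bound. By Theorem 1(ii), the limiting maximal regret of $\hat\gamma(\hat k)$ exceeds this value by at least
$$(p^2+1)(c_1-c_2)^2+\{26-16\zeta(3)\}c_1c_2 .$$
This quadratic form is positive definite, because $0<26-16\zeta(3)<8\le4(p^2+1)$. ∎

### Lemmas

**LEMMA 1.** *Assume B1–B3.*

*(i) The array $(Z_j(0),V_{1j},V_{2j},A_j-A_k)$ is bounded by $\mathsf M_j$. As a process in $u_j$, it converges weakly on compact intervals to $(Z,V_1,V_2,V)$. It is asymptotically independent of $n^{-1/2}(S_1,S_2)$.*

*(ii) $\nabla_{x_i}Z_j(0)=V_{ij}$ and $\sup_x\|\nabla^2Z_j(x)\|\le\mathsf M_j$.*

*(iii) There is $r_0>0$ with the following properties. Take $\|x\|\le r_0$, $\theta\in[1/2,3/2]$, and a subinterval of $J$ containing $\{j:|u_j|\le1\}$. Let $v_j\propto e^{\theta Z_j(x)}$ be probabilities on that interval, and let $\|\xi_j\|\le\mathsf M_j$. Then, simultaneously for all these choices, $\sum v_j\|\xi_j\|\le\mathsf M$. Conditioning on $|u_j|\le T$, for $T\ge1$, changes $\sum v_j\xi_j$ by at most $\mathsf M/T$.*

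*Suppose also that $(x,\theta)\to(0,1)$ in probability, that the range of $u_j$ expands to $\mathbb R$, and that $\xi_j$ converges to a continuous process $\xi$ jointly with (i). Then $\sum v_j\xi_j\Rightarrow\langle\xi\rangle$, jointly for finitely many arrays and with convergence of all moments.*

**Proof.** Consider a sum of independent centered variables with uniformly bounded moments, taken over the indices between $k$ and $j$. By the Doob and Marcinkiewicz–Zygmund inequalities, its maximum over $|u_j|\le2^l$ has $L_r$ norm at most $C_r2^{l/2}/\delta$. Summing over $l\ge0$ with coefficients $2^{-3l/4}$ gives
$$\delta\,|\text{centered sum between $k$ and $j$}|\le\mathsf M(1+|u_j|)^{3/4}.\tag{A.9}$$

This applies to the random walks $Z_j(0)/\delta$ and $V_{ij}/\delta$. By (A.1),
$$EZ_j(0)=-\tfrac12\|h\|^2|u_j|,\qquad EV_{1j}=-hu_j^+,\qquad EV_{2j}=hu_j^-,$$
each up to $O(\delta|u_j|)$. Their centered increments are $\delta h'\psi(U_t)X_t$, $\delta\psi(U_t)X_t$ and $-\delta\psi(U_t)X_t$, each up to a centered term with $L_2$ norm $O(\delta^2)$. The invariance principle and (A.2) give the convergence in (i). Deleting the observations with $|u_t|\le T$ changes $n^{-1/2}S_i$ by $o_p(1)$, which gives the independence.

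The gradient in (ii) follows by differentiation. The Hessian is bounded by $C\delta^2\sum\|X_t\|^2$, with the sum taken between $k$ and $j$. By (A.9), this and $\|V_{ij}\|$ are both at most $C|u_j|+\mathsf M(1+|u_j|)^{3/4}$. This proves (ii).

For small $r_0$, the same bounds show that, for all $\|x\|\le r_0$,
$$Z_j(x)\le\mathsf M(1+|u_j|)^{3/4}-c|u_j|,\qquad Z_j(x)\ge-\mathsf M\ \text{ if }|u_j|\le1 .$$
At least $\delta^{-2}$ indices have $|u_j|\le1$. Hence $v_j\le\delta^2e^{-c|u_j|/4}$ whenever $|u_j|\ge C(1+\mathsf M)^4$. It follows that $\sum v_j|u_j|^m\le\mathsf M$ for each $m$, which gives both bounds in (iii). The convergence follows by truncation, the continuous mapping theorem and uniform integrability. ∎

**LEMMA 2.** *Under B1–B3, simultaneously for $j\in J$,*
$$n\delta\{\hat\gamma(k)-\gamma\}=A_k+O(\mathsf M\delta),\qquad n\delta\{\hat\gamma(j)-\hat\gamma(k)\}=A_j-A_k+O(\mathsf M_jn^{-1/2}).$$
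*Also $\tilde\beta_i-\beta_i=S_i^{\rm e}/N+O(\mathsf M/n)$, where $S_i^{\rm e}$ is the sum of $\psi(U_t)X_t$ over the $i$th end block.*

**Proof.** We treat the first regime; the second is symmetric. Let
$$H_j(b)=\sum_{t\le j}\psi'(Y_t-X_t'b)X_tX_t' .$$
Use the Lipschitz property of $\psi'$, (A.9), and $1/\delta\le\sqrt n$. On any ball $\|b-\beta_1\|\le\mathsf M_jn^{-1/2}$ they give
$$\|H_j(b)-H_k(b)-(j-k)I_p\|\le\mathsf M_j/\delta,\qquad\|H_j(b)-jI_p\|\le\mathsf M_j\sqrt n .\tag{A.10}$$
Moreover, $\|G_{1j}\|\le\mathsf M_j\sqrt n$.

On any event of the form $\sqrt n\le\mathsf M_j$, the expansions below hold after enlarging $\mathsf M_j$, because $\Theta$ is bounded. Outside a suitable such event, there is a ball of the above form, with radius exceeding $4\|G_{1j}\|/j$, that lies in $\Theta$ and on which $H_j\succeq jI_p/2$. By convexity, $\hat\beta_1(j)$ lies in that ball and solves the first-order condition. Consequently,
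$$\hat\beta_1(j)-\beta_1=G_{1j}/j+O(\mathsf M_j/n).$$
Taking $j=k$ gives the first assertion. The same argument on an end block, where no observation is misclassified, gives the last.

For the second assertion, the score over $t\le k$ vanishes at $\hat\beta_1(k)$. The first bound in (A.10) therefore gives
$$\sum_{t\le j}\psi(Y_t-X_t'\hat\beta_1(k))X_t=G_{1j}-G_{1k}-\frac{j-k}kG_{1k}+O(\mathsf M_j\epsilon).$$
The right side is $O(\mathsf M_j/\delta)$. The left side equals an average of $H_j$ times $\hat\beta_1(j)-\hat\beta_1(k)$. By the second bound in (A.10),
$$\hat\beta_1(j)-\hat\beta_1(k)=\frac{G_{1j}}j-\frac{G_{1k}}k+O(\mathsf M_j\epsilon/n).$$
Multiply by $n\delta a_1$ and add the corresponding expansion for the second regime. ∎

**LEMMA 3.** *For every $h\ne0$:*

*(i) $EV(\hat u)=\frac32(c_1-c_2)h/\|h\|^2$ and $E\|V(\hat u)\|^2=\mathcal C(3p+7,26)/\|h\|^2$.*

*(ii) $E\langle V\rangle=0$ and $E\|\langle V\rangle\|^2=E\operatorname{var}V=\mathcal C(2p+4,16\zeta(3))/\|h\|^2$.*

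**Proof.** By rotation and Brownian scaling, take $h$ to be the first unit vector. The coordinates of $V$ are then
$$(c_1-c_2)Z-\tfrac12(c_1+c_2)u\qquad\text{and}\qquad(c_1-c_2)B_l,\quad l=2,\dots,p.\tag{A.11}$$
The processes $B_2,\dots,B_p$ are independent of $Z$.

(i) The maximum of $B_1(u)-\mu|u|$ is the larger of two independent exponential variables with rate $2\mu$. Its mean is $3/(4\mu)$. Differentiating at $\mu=1/2$ gives $E|\hat u|=3$. At that value, $EZ(\hat u)=3/2$ and $EZ(\hat u)^2=7/2$.

Symmetry gives $E\hat u=E[\hat uZ(\hat u)]=0$. It is classical that $E\hat u^2=26$ (Ibragimov and Has'minskii, 1981, Chapter VII). By (A.11), the mean is as stated, and
$$E\|V(\hat u)\|^2=(c_1-c_2)^2\{\tfrac72+3(p-1)\}+\tfrac{13}2(c_1+c_2)^2=\mathcal C(3p+7,26).$$

(ii) Dufresne's (1990) identity states that, for $\theta,\mu>0$, the integral $\int_0^\infty e^{\theta B_1(u)-\mu u}du$ has the law of $2/(\theta^2\mathcal G)$. Here $\mathcal G$ is gamma with shape $2\mu/\theta^2$ and unit scale. Let $\Psi$ be the digamma function and $\nu_\pm=2\mu_\pm/\theta^2$. Applying the identity to the two independent half-lines gives
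$$\begin{aligned}P(\theta,\mu_+,\mu_-)&:=E\log\int e^{\theta B_1(u)-\mu_+u^+-\mu_-u^-}du\\&=\log(2/\theta^2)+\Psi(\nu_++\nu_-)-\Psi(\nu_+)-\Psi(\nu_-).\end{aligned}$$

We have $\|B(u)\|\le\mathsf M(1+|u|)^{3/4}$. The argument for Lemma 1(iii) thus bounds all weighted moments, locally uniformly in the parameters. This justifies differentiation under the expectation, both here and in Steps 4 and 5 above.

Use $\Psi'(1)-\Psi'(2)=1$, $\Psi''(1)=-2\zeta(3)$ and $\Psi''(2)=2-2\zeta(3)$. Evaluating derivatives at $\theta=1$ and $y=0$, we find
$$\begin{aligned}
E\langle Z\rangle&=\tfrac{d}{d\theta}P(\theta,\tfrac\theta2,\tfrac\theta2)=-2-2\Psi'(2)+2\Psi'(1)=0,\\
E\operatorname{var}Z&=\tfrac{d^2}{d\theta^2}P(\theta,\tfrac\theta2,\tfrac\theta2)=-2+4\Psi''(2)-2\Psi''(1)=6-4\zeta(3),\\
E\operatorname{var}u&=\tfrac{d^2}{dy^2}P(1,\tfrac12-y,\tfrac12+y)=-8\Psi''(1)=16\zeta(3),\\
E\operatorname{var}B_l&=\tfrac{d^2}{dy^2}P(\sqrt{1+y^2},\tfrac12,\tfrac12)=-2-4\Psi'(2)+4\Psi'(1)=2\quad(l\ge2).
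\end{aligned}$$
The last line uses that $B_1+yB_l$ has the law of $\sqrt{1+y^2}\,B_1$. By symmetry, $E\langle u\rangle$, $E\operatorname{cov}(Z,u)$ and $E\langle B_l\rangle$ for $l\ge2$ all vanish. Hence $E\langle V\rangle=0$, and
$$E\operatorname{var}V=(c_1-c_2)^2\{2p+4-4\zeta(3)\}+4\zeta(3)(c_1+c_2)^2=\mathcal C\big(2p+4,16\zeta(3)\big).$$

Finally, change the probability measure by the density $e^{Z(v)}$. By the Cameron–Martin theorem, $(Z,V)(v+\cdot)-(Z,V)(v)$ then has the original law of $(Z,V)$. Therefore
$$E\left[\|V(-v)-\langle V\rangle\|^2\frac{e^{Z(-v)}}{\int e^Z}\right]=E\left[\|\langle V\rangle\|^2\frac{e^{Z(v)}}{\int e^Z}\right].$$
Integrating over $v$ gives $E\operatorname{var}V=E\|\langle V\rangle\|^2$. ∎

**LEMMA 4.** *Assume B1–B3 and $F=F_\rho$. Let $\pi$ be a weight and $\varphi=\|h\|\sqrt\pi$. For an estimator $\check\gamma$ with finite $\pi$-weighted risk, put $\Xi=n\delta(\check\gamma-\gamma)-A_k$. Then*
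$$\int R_n(\check\gamma)\,\pi\,d\mathbf h=\int\big\{\varphi^2E\|\Xi\|^2-4\varphi\,(\partial_k\varphi)'E\Xi\big\}\,d\mathbf h+O(\delta).$$
*The remainder is uniform in $k\in W_n$ and does not depend on $\check\gamma$.*

**Proof.** The likelihood $\mathcal L$ satisfies $\partial_k\mathcal L=A_k\mathcal L$. Also,
$$n\delta\,\partial_k\cdot\gamma=pn^2\delta^2\Big(\frac{a_1^2}k+\frac{a_2^2}{n-k}\Big)=E\|A_k\|^2 .$$
For fixed data, integrate $n\delta\varphi^2(\check\gamma-\gamma)'\partial_k\mathcal L$ by parts in $\mathbf h$, and then integrate over the data. The finite weighted risk and the Cauchy–Schwarz inequality justify Fubini's theorem. Since $EA_k=0$, the result is
$$\int\varphi^2E[\Xi'A_k]=-2\int\varphi\,(\partial_k\varphi)'E\Xi .$$
Expanding $\|\Xi+A_k\|^2$ now gives
$$n^2\delta^2\int\varphi^2E\|\check\gamma-\gamma\|^2=\int\big\{\varphi^2E\|A_k\|^2+\varphi^2E\|\Xi\|^2-4\varphi(\partial_k\varphi)'E\Xi\big\}.$$
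Subtract the same identity for $\hat\gamma(k)$, for which $\|\Xi\|\le\mathsf M\delta$ by Lemma 2. ∎
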